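\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\hel}{\mathsf h}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tO}{\widetilde O}
\newcommand{\Explore}{\textsc{Explore}}

\title{Linear Speedup in Parallel Exploration:\\
Continuing Trajectories and General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
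A generative model can answer any number of queries at the same moment.
Exploration along trajectories looks sequential, because each discovery
decides where the next trajectory should go. We show that its running time
nevertheless falls in proportion to the number $N$ of trajectories until it
reaches, up to logarithms, the time needed to cross the environment once.
In a communicating average-reward MDP with $S$ states, $A$ actions, diameter
$D$, optimal bias span $B_*$ and $J$ nonzero transition probabilities, $N$
trajectories that are never reset identify an $\epsilon$-optimal policy in
$\tO(D+(DJ+SA(B_*+1)/\epsilon^2)/N)$ rounds. We prove that this is optimal
for sparse kernels at every accuracy, and for all kernels when $1/\epsilon$
or $N$ is large. The speedup does not depend on tabular structure. An
episodic MDP with horizon $H$, coverability $C$ and an arbitrarily large
state space can be learned from a realizable model class $\cM$ in
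$\tO(H+\mathrm{poly}(H)\,C\log|\cM|/(N\epsilon^2))$ rounds. Both results
come from one rule for steering trajectories that are already under way.
\end{abstract}
\noindent{\small\textbf{Keywords:} reinforcement learning, policy
identification, parallel exploration, coverability}

\section{Introduction}
Reinforcement learning systems often run many copies of an environment at
once. The scarce resource is then elapsed time, and the question is how far
additional copies can reduce it.

A generative model has two advantages over interaction along trajectories.
It spends no samples on travel, and its samples can all be drawn
simultaneously. \citet{tdk} asked whether the first advantage is real for
average-reward policy identification. \citet{wang} showed that one
continuing trajectory attains the generative rate $SAD/\epsilon^2$ for
sparse kernels or at high accuracy.

The second advantage appears harder to remove. In a combination lock of
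length $H$, each level must be solved before the next can be reached, and
reaching it takes up to $H$ steps. Polynomially many agents that run their
episodes in synchronous batches need about $H$ batches, hence about $H^2$
time steps \citep{barnea}. Without resets the situation is worse: we show
that trajectories moving in lockstep may give only a polylogarithmic speedup.

We prove that the second advantage also disappears, apart from the travel
time itself, once the learner may stagger its trajectories. For
average-reward identification, $N$ continuing trajectories take the time of
$N$ parallel generative queries per round, plus a startup $\tO(D+DJ/N)$ that
depends only logarithmically on the accuracy (Theorem~\ref{thm:avg}). No
resets or structural parameters are needed, and for sparse kernels each term
is necessary. We then prove a linear speedup with general function
approximation (Theorem~\ref{thm:general}). Its limiting time is
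$O(H\log^2(2HC/\epsilon))$, whatever the sizes of the state space and the
model class.

\paragraph{Our approach.}
We release trajectories in a steady stream, so that some are always close to
the boundary of the explored region. These trajectories must choose their
early actions before anyone knows where the boundary will be when they
arrive. Sending them all toward the best current target can lose the whole
stream at every discovery.

The learner therefore keeps a model of where the stream is, and treats it as
the weight vector of a multiplicative update. In each round it traces flow
backward from the targets through the stream's last transitions and imitates
the actions of that flow. The resulting inequality
(Lemma~\ref{lem:steer}) holds for all policies at once: either the stream
reaches the targets that a policy can reach, or its density grows along that
policy's path. A path has about $H$ steps and a density can double only
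logarithmically often. The second alternative can thus last for only
$\tO(H)$ rounds in total, however often the targets change.

\paragraph{Related work.}
The closest work is \citet{wang}. We keep its division into a pilot, quota
collection and a certificate, and its search over budgets. Optimistic quota
collection goes back to \citet{gosprl}. The span-agnostic generative rate is
due to \citet{zc}; see \citet{zc26} for sharp logarithmic factors with a
known span.

Concurrent exploration was studied by \citet{guo} and \citet{seed}. Lower
bounds on the number of synchronous batches appear in \citet{huang},
\citet{batch} and \citet{barnea}. Staggered episodes are used in practice to
stabilize training; see, for example, \citet{lim}. Coverability was
introduced by \citet{xie} and used for sequential reward-free exploration by
\citet{amortila}.

Releasing explorers in a stream is an idea of \citet{dere} for deterministic
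graphs. On a tree they divide the stream in proportion to the numbers of
unexplored leaves, and our rule extends theirs to stochastic dynamics. See
\citet{cosson} for recent progress on trees. The update also resembles
expectation--maximization for policies \citep{dayan}. Our proofs use a union
bound over update schedules in the manner of \citet{zcld}, and the
leave-one-out argument of \citet{aky}.

Section~\ref{sec:setting} gives the models, Section~\ref{sec:results} the
results and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:overview}
derives the upper bounds from lemmas proved there and in the appendices.
Section~\ref{sec:lower} proves the lower bounds.

\section{Setting}\label{sec:setting}
A \emph{row} $i=(s,a)$ has state $s_i=s$ and unknown successor distribution
$P_i$. The learner controls $N$ trajectories of the same MDP. In one
\emph{round} it selects some of them and an action for each. These make
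independent transitions, which the learner observes. The others stay where
they are. States cannot be set or copied. We count rounds, so $T$ rounds use
at most $NT$ interactions. We do not count computation.

\paragraph{Continuing model.}
There are $S\ge2$ states, $A$ actions and $K=SA$ rows. The rewards
$r_i\in[0,1]$ are known. The diameter $D<\infty$ is the largest, over pairs
of states, of the least expected travel time between them. Put
$d_i=|\operatorname{supp}P_i|$ and $J=\sum_id_i$. The trajectories start
anywhere and are never reset. Let $g^*$ be the optimal gain and $B_*\le D$
the least span of a solution of
$g^*+h^*(s)=\max_a\{r_{sa}+P_{sa}h^*\}$. The learner must return a
deterministic stationary policy that is \emph{$\epsilon$-optimal}: its gain
from every state is at least $g^*-\epsilon$.

Let $\Omega$ be the set of stationary flows, that is, probability vectors
$x$ on rows with $\sum_ax_{sa}=\sum_ix_iP_i(s)$ for all $s$. Then
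$g^*=\max_{x\in\Omega}x\cdot r$. The gain of a stationary policy from any
state equals $x\cdot r$ for some $x\in\Omega$ supported on that policy's rows.

\paragraph{Episodic model.}
The states form $H$ layers. The first is $\{s_1\}$, and transitions lead to
the next layer. An episode is a sequence of $H$ rows, after which the
trajectory returns to $s_1$. States and actions are finite but arbitrarily
numerous. Policies may depend on the history. Write $\mathbb P_P^\pi$ for the
law of an episode and $d_P^\pi(i)$ for the probability that it uses row $i$.
The \emph{coverability} of $P$ \citep{xie} is
\[
 \max_{h\le H}\ \sum_{i\text{ in layer }h}\ \sup_\pi d_P^\pi(i).
\]
The learner is given a finite class $\cM$ of kernels containing $P$, and an
upper bound $C$ on the coverability of $P$.

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For a nonnegative
vector, $x(I)=\sum_{i\in I}x_i$ and $|x|$ is its total mass. The squared
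Hellinger distance is $\hel^2(p,p')=1-\sum_s\sqrt{p(s)p'(s)}$.

\section{Main Results}\label{sec:results}
\subsection{Upper Bounds}
\begin{theorem}[Policy identification from $N$ continuing trajectories]
\label{thm:avg}
In the continuing model, with probability at least $1-\delta$, Algorithm~1
returns an $\epsilon$-optimal policy within
\[
 \tO\!\left(D+\frac{DJ}{N}+\frac{SA(B_*+1)}{N\epsilon^2}\right)
\]
rounds. Its only inputs are $S,A,N,r,\epsilon,\delta$. The hidden factor is
polylogarithmic in $S,A,D,N,1/\epsilon,1/\delta$.
\end{theorem}

\begin{theorem}[General function approximation]\label{thm:general}
In the episodic model, with probability at least $1-\delta$, Algorithm~2
returns $\widehat P\in\cM$ such that
$\TV(\mathbb P_P^\pi,\mathbb P_{\widehat P}^\pi)\le\epsilon$ for every policy
$\pi$. With $\ell_0=\log(2HC/\epsilon)$, it uses
\[
 O\!\left(H\ell_0^2+
 \frac{H^8\ell_0^5\,C\log(2|\cM|/\delta)}{N\epsilon^2}\right)
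\]
rounds, and no trajectory pauses during an episode.
\end{theorem}

Planning in $\widehat P$ gives a $2\epsilon$-optimal policy for every reward
function with total reward in $[0,1]$. Theorem~\ref{thm:general} covers
low-rank MDPs with unknown features, where one can take $C$ to be the rank
times $A$, and block MDPs, where one can take the number of latent states
times $A$ \citep{xie,amortila}. The factor $C\log|\cM|/\epsilon^2$ has the
same form as in sequential learning. The power of $H$ is not optimized.

\subsection{Matching Rates}
Let $S\ge12$, $A\ge3$, $\epsilon\le1/32$, $\delta\le1/16$, $N\le2^{S-2}$,
$\bar J\ge2SA$, and
\[
 \bar D\ge\bar B\ge
 \max\{32,\ 8(\lceil\log_{A-1}\lfloor S/3\rfloor\rceil+1)\}.
\]
Consider the continuing MDPs with at most $S$ states and $A$ actions that
satisfy $D\le\bar D$, $B_*\le\bar B$ and $J\le\bar J$. Let $T^\star_N$ be the
least $T$ such that some learner, on each of them, returns an
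$\epsilon$-optimal policy within $T$ rounds with probability at least
$1-\delta$.

\begin{theorem}[Lower bound]\label{thm:lower}
For an absolute constant $c>0$,
\[
 T_N^\star\ge c\left(\bar D+\frac{SA\bar D}{N}
 +\frac{SA\bar B}{N\epsilon^2}\right).
\]
\end{theorem}

Comparing Theorems~\ref{thm:avg} and~\ref{thm:lower} term by term gives the
following.

\begin{corollary}[Optimal parallel time]\label{cor:match}
If $\bar J=O\big(SA+N+SA\bar B/(\bar D\epsilon^2)\big)$, then
\[
 T_N^\star=\widetilde\Theta\left(\bar D+\frac{SA\bar D}{N}
 +\frac{SA\bar B}{N\epsilon^2}\right).
\]
\end{corollary}

The condition holds for all $N$ and $\epsilon$ when rows have bounded
support. For unrestricted support it holds when $N\ge S^2A$ or
$\epsilon^2\le\bar B/(S\bar D)$. The next result shows that neither
staggering nor a structural assumption can be dropped.

\begin{proposition}[Two obstructions]\label{prop:obstruct}
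Fix $\epsilon=1/4$ and $\delta=1/16$.
\begin{enumerate}
\item[(a)] For every $N\ge2$ there is a family of deterministic continuing
MDPs with $S=\Theta(N\log N)$, $A=2$ and $D=O(\log N)$ on which a learner that
moves all $N$ trajectories in every round needs at least $(S-1)/4$ rounds.
\item[(b)] For every $k\ge1$ there is an episodic class with $H=2k+2$ that one
trajectory learns in $k$ episodes, but on which $N$ trajectories need at least
$k\lfloor(k-1)/\lceil\log_2(4Nk)\rceil\rfloor$ rounds.
\end{enumerate}
\end{proposition}

On the family in (a), Theorem~\ref{thm:avg} gives $\tO(S)$ rounds with one
trajectory and $\mathrm{polylog}(N)$ rounds with $N$ staggered trajectories.

\subsection{Comparison with Prior Bounds}
\begin{table}[h]\centering\small
\caption{Rounds, with logarithms suppressed. The first three lines concern
average-reward identification, the last two episodic reward-free learning.}
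\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Access & Rounds\\\midrule
\citet{zc} & $N$ generative queries per round
 & $1+SA(B_*+1)/(N\epsilon^2)$\\
\citet{wang} & one trajectory
 & $D\sum_i\min\{d_i,D\}+SAD/\epsilon+SA(B_*+1)/\epsilon^2$\\
Theorem~\ref{thm:avg} & $N$ trajectories
 & $D+DJ/N+SA(B_*+1)/(N\epsilon^2)$\\\midrule
\citet{barnea} & tabular, polynomial $N$ & $H^2$\\
Theorem~\ref{thm:general} & coverable class, any $N$
 & $H+H^8C\log|\cM|/(N\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the bounds. At $N=1$, Theorem~\ref{thm:avg}
removes the term $SAD/\epsilon$ of \citet{wang}. The two startup terms agree
when all $d_i\le D$; otherwise that of \citet{wang} is smaller.

\section{Algorithm}\label{sec:alg}
\subsection{Steering Rule}
The rule has four inputs:
\begin{itemize}
\item a vector $m\ge0$ on rows, which models the actions just taken;
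\item a source $\nu>0$ on states;
\item a target $\omega\ge0$ on rows, with $|\omega|\le1$;
\item for each row, a nonempty compact convex set $\cQ(i)$ of subprobability
vectors on states.
\end{itemize}
For a kernel $Q$ with rows $Q_i\in\cQ(i)$, the next state population is
$\mu=\nu+\sum_im(i)Q_i$. Define $f$ and $y$ by the linear system
\begin{equation}\label{eq:system}
 y(i)=\omega(i)+m(i)\,Q_if,\qquad \mu(s)f(s)=\sum_ay(s,a).
\end{equation}
Choose $Q$, by a fixed selection rule, so that $Q_if=\max_{p\in\cQ(i)}pf$ for
all $i$. Lemma~\ref{lem:steer} shows that this is possible. The outputs are
$Q$, the policy $\pi(a\mid s)\propto y(s,a)$, which is uniform where $y$
vanishes, and the vector $z(s,a)=\mu(s)\pi(a\mid s)$.

The vector $y$ is the occupation measure of a backward walk. The walk starts
from $\omega$ and passes from a state $s$ to a row $i$ with probability
$m(i)Q_i(s)/\mu(s)$.

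\subsection{Exploration and Collection}
The routine $\Explore(H,b)$ takes a mean run length $H\ge4$ and, for each
row, a nonincreasing function $b_i:\{0,1,2,4,\dots\}\to[0,1]$. It uses an
integer $\ell$ fixed in Algorithm~1. Put
\[
 \gamma=1-1/H,\qquad T=16H\ell^2,\qquad \phi=1/(96K).
\]

Each call keeps its own counts, starting from zero, and orders simultaneous
samples by trajectory. A \emph{checkpoint} is a power of two. When row $i$
reaches checkpoint $n$, we say that it is \emph{refreshed} in that round. Let
$\widehat P_{i,n}$ be the empirical law of its first $n$ successors, and
$k_{i,n}$ the size of its support. Let $\bar n_i$ be the last checkpoint
reached, or zero if there is none.

The planner uses an imaginary state $\star$ with one action and
$\cQ(\star)=\{0\}$. For real rows it uses
\begin{align*}
 \mathcal P(i)&=\{p:\ \KL(\widehat P_{i,n}\|p)\le k_{i,n}\ell/n
 \text{ for all checkpoints }n\le\bar n_i\},\\
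 \cQ(i)&=\{\gamma((1-u)p+u\delta_\star):\
 p\in\mathcal P(i),\ 0\le u\le b_i(\bar n_i)\},
\end{align*}
where $p$ ranges over distributions on real states. These sets are compact
and convex, and they shrink over time. The call fails if one is empty. Let
$V$ be the largest probability of reaching $\star$, so that $V(\star)=1$ and
$V(s)=\max_a\max_{p\in\cQ(s,a)}pV$.

The call runs in \emph{phases} of $T$ rounds. At the start of a phase let
$\nu_0$ be the empirical distribution of the $N$ current states, and put
$m_0(i)=\phi$ on real rows. Each trajectory independently draws a uniform
start round in $\{1,\dots,T\}$ and moves from then on. After each move it
retires for the rest of the phase with probability $1/H$. Round $t$ has three
steps.
\begin{enumerate}
\item If $\nu_0V<1/4$, halt. The call \emph{succeeds} if $V\le1/2$ on all real
states, and fails otherwise.
\item Apply the steering rule to $m_{t-1}$, $\nu=\nu_0+\phi\ind$,
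$\omega=\delta_\star$ and the current sets. This gives $Q_t,\pi_t,z_t$. The
moving trajectories draw independent actions from $\pi_t$.
\item On real rows, set
$m_t(i)=\phi+z_t(i)\ind\{i\text{ is not refreshed in round }t\}$.
\end{enumerate}

\paragraph{Algorithm 1 (continuing policy identification).}
For $U=4,8,16,\dots$ and each pair $H,R\in\{4,8,\dots,U\}$, make the attempt
below. Abandon it after $U$ rounds or when a call fails. Put
\[
 \ell=\left\lceil40\ln\frac{2KNU}{\epsilon\delta}\right\rceil,\qquad
 \xi=\frac1{\lceil32/\epsilon\rceil},\qquad
 \lambda=\frac{2\ell R}{\xi^2H}.
\]
\begin{enumerate}
\item \emph{Pilot.} Call $\Explore$ with $b_i(0)=1$ and
$b_i(n)=\min\{1,\lambda/n\}$. Set the quotas $q_i=\bar n_i$.
\item \emph{Collection.} For $w=2^{-\lceil\log_2|q|\rceil},\dots,1/4,1/2,1$,
let $I$ be the set of rows with fewer than $q_i$ samples since the pilot, and
call $\Explore$ with $b_i(n)=w\ind\{i\in I,\ n<q_i\}$.
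\item \emph{Test.} Apply the stopping rule to the first $q_i$ samples of each
row since the pilot.
\end{enumerate}

\subsection{Stopping Rule}
Let $\widehat P$ be the empirical kernel of these samples. Put $\zeta=\xi/R$
and $\beta_i=\ell/(\zeta q_i)$. For a number $g$, consider two systems in an
unknown $h\in\{0,\xi,2\xi,\dots,R\}^S$:
\begin{align}
 h(s)+g&\le\max_a\{r_{sa}+\beta_{sa}+\widehat P_{sa}h\}
 &&\text{for all }s,\label{eq:low}\\
 h(s)+g+7\xi&\ge\max_a\{r_{sa}-\beta_{sa}+\widehat P_{sa}h\}
 &&\text{for all }s.\label{eq:up}
\end{align}
The rule accepts if, for some multiple $g$ of $\xi$ in $[-4\xi,1]$, each
system has a solution. Solutions of \eqref{eq:low} are closed under
coordinatewise maxima, and those of \eqref{eq:up} under minima. The rule
returns a policy that attains the maxima in \eqref{eq:low} at its greatest
solution.

\subsection{General Model Classes}
In the episodic model put $k_*=\lceil\log_2(2/\epsilon)\rceil$,
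$\theta_k=2^{-k}$, $\Lambda_k=2^{16}H^2C/\theta_k$, and
\[
 T=3H\ell k_*,\quad
 \varepsilon_1=\frac{\epsilon^2}{2^{29}H^3C\ell},\quad
 \varepsilon_0=\frac{\varepsilon_1}{99HT},\quad
 \phi=\frac{\varepsilon_0}{3H},\quad
 n=\left\lceil\frac{\ln(|\cM|/\delta)}{\varepsilon_0}\right\rceil .
\]
Here $\ell$ is the least integer satisfying
\begin{equation}\label{eq:ell}
 \ell\ge k_*,\qquad e^\ell\ge4HT\Lambda_{k_*}/(\phi\theta_{k_*}).
\end{equation}
The last expression is polynomial in $H,C,1/\epsilon,\ell$, so
$\ell=O(\ell_0)$.

\paragraph{Algorithm 2 (general function approximation).}
Remove from $\cM$ the kernels whose coverability exceeds $C$. Take any
$\widehat P_0\in\cM$ and put $m_0=Z_0=0$. For iterations $t=1,\dots,T$:
\begin{enumerate}
\item Apply the steering rule to $m_{t-1}$, the single kernel
$\widehat P_{t-1}$, and
\[
 \nu=\delta_{s_1}+\phi\,\mathrm{unif},\qquad
 \omega_{t-1}(i)=\frac{\sup_\pi d^\pi_{\widehat P_{t-1}}(i)}{2HC}
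 +\frac{\mathrm{unif}(i)}2 .
\]
Here $\mathrm{unif}$ is the uniform distribution on states or on rows, and
rows of the last layer have the zero kernel. This gives $\pi_t$ and $z_t>0$.
\item For each $h\le\min\{t,H-1\}$, run $n$ independent episodes that use
$\pi_{t-h+1},\dots,\pi_t$ at steps $1,\dots,h$, and arbitrary actions
afterward. Record only the transition at step $h$.
\item Let $\widehat P_t\in\cM$ maximize the likelihood of all recorded
transitions. Put $Z_t=Z_{t-1}+z_t$ and $m_t=z_t+\phi Z_t/T$.
\end{enumerate}
Return $\widehat P_T$.

The iterations overlap in time. Number the episodes $u=0,1,\dots$ in order of
iteration. Give episode $u$ to trajectory $u\bmod N$. If it belongs to
iteration $t$, run it without pauses so that its recorded step occurs in round
\begin{equation}\label{eq:due}
 \mathrm{due}(u)=H+t+\lfloor2Hu/N\rfloor .
\end{equation}

\section{Proof Overview}\label{sec:overview}
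\subsection{Steering Inequality}
\begin{lemma}[Steering]\label{lem:steer}
The steering rule is well defined. Let $z'\ge z$ be positive. Generate rows
$i_1,i_2,\dots$ from an initial distribution $\nu_0\le\nu$, using any policy
and any kernel with rows in the sets $\cQ(i)$; missing mass ends the path.
Then
\begin{equation}\label{eq:steer}
 \E\sum_k\frac{\omega(i_k)}{z'(i_k)}\prod_{j<k}\frac{m(i_j)}{z'(i_j)}\le1 .
\end{equation}
\end{lemma}
\begin{proof}
In the unknown $Y(s)=\mu(s)f(s)$, system \eqref{eq:system} reads
\[
 Y(s)=\sum_a\omega(s,a)
 +\sum_{s'}\frac{\sum_am(s,a)Q_{sa}(s')}{\mu(s')}\,Y(s').
\]
The matrix is nonnegative, and its column sums $1-\nu(s')/\mu(s')$ are below
one. Hence there is a unique solution $f$, which is nonnegative and continuous
in $Q$. The correspondence $Q\mapsto\prod_i\arg\max_{p\in\cQ(i)}pf$ has a
closed graph and nonempty convex values. Kakutani's theorem gives the
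required $Q$.

Summing \eqref{eq:system} over states gives
$\nu f+\sum_im(i)Q_if=|\omega|+\sum_im(i)Q_if$, so $\nu_0f\le\nu f\le1$. By
construction $z(i)f(s_i)=y(i)$. Therefore, for every row $i$ and every
$p\in\cQ(i)$,
\[
 f(s_i)\ge\frac{\omega(i)}{z'(i)}+\frac{m(i)}{z'(i)}\,pf .
\]
Iterating along the path bounds each partial sum in \eqref{eq:steer} by
$\nu_0f$.
\end{proof}

We apply Jensen's inequality to \eqref{eq:steer}, conditionally on the path
reaching a target. The terms $\ln(z'/m)$ then telescope over rounds.

\subsection{Round Bound}
The next three lemmas concern one attempt of Algorithm~1 and are proved in
Appendix~\ref{app:continuing}. Each holds with probability at least
$1-e^{-\ell/2}$, conditionally on the history before the data concerned are
gathered.

\begin{lemma}[Exploration]\label{lem:explore}
For a call of $\Explore$, let $W=\sum_i\sum_nn\,b_i(n)$, where $n$ ranges over
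checkpoints up to $NU$.
\begin{enumerate}
\item[(i)] The call lasts $O\big(H\ell^2(1+(W+J\ell^2)/N)\big)$ rounds.
\item[(ii)] If it succeeds, then $b_i(\bar n_i)<1$ for all $i$, and
$\sum_ix_ib_i(\bar n_i)\le2/H$ for all $x\in\Omega$.
\item[(iii)] If $H\ge2D$, it does not fail.
\end{enumerate}
\end{lemma}

For a set $I$ of rows put $\varphi(I)=\max_{x\in\Omega}x(I)$. The following
lemma plays the role of Proposition~5 of \citet{wang}.

\begin{lemma}[Counts and flows]\label{lem:flow}
If the pilot has visit counts $c$, then for every set $I$ of rows,
\[
 c(I)\le M\varphi(I),\qquad M:=2|c|+2D(N+K+\ell).
\]
\end{lemma}

\begin{lemma}[Stopping]\label{lem:stop}
Suppose the quotas are positive and $x\cdot\beta\le\xi$ for all $x\in\Omega$.
Then any policy returned by the stopping rule is $\epsilon$-optimal. If
$R\ge2B_*$ and the quotas are met, the rule accepts.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
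Put $X=2KNU/(\epsilon\delta)\ge16$. An attempt makes at most $\ell$ calls, so
it uses at most $\ell+2\le X^2$ of the above events. Each fails with
probability at most $X^{-20}$, and there are at most $X^2$ attempts for each
$U$. All events therefore hold except with probability
$\sum_UX^{-16}\le\delta$. Assume that they do.

After a successful pilot, Lemma~\ref{lem:explore}(ii) gives $q_i\ge1$,
$b_i(q_i)=\lambda/q_i$ and $\sum_ix_i/q_i\le2/(\lambda H)$. This is the
condition $x\cdot\beta\le\xi$. By Lemma~\ref{lem:stop}, any output is
$\epsilon$-optimal.

Now take the least powers of two $H\ge\max\{4,2D\}$ and $R\ge\max\{4,2B_*\}$.
No call fails in an attempt with these values. The pilot has
$W\le K\lambda\ell$, so it lasts $\ell^{O(1)}T_*$ rounds, where
\[
 T_*=D+\big(DJ+K(B_*+1)/\epsilon^2\big)/N .
\]
Hence $M\le\ell^{O(1)}NT_*$.

A collection call has $W\le wq(I)$, because the checkpoints below $q_i$ sum to
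less than $q_i$. For the first call this is at most $1$. Suppose the call with
weight $w$ leaves the set $I'$ unfinished. Then $b_i(\bar n_i)=w$ on $I'$, so
$w\varphi(I')\le2/H$. By Lemma~\ref{lem:flow}, the next call has
$W\le2wq(I')\le4M/H$. Thus each collection call also lasts $\ell^{O(1)}T_*$
rounds. After the call with $w=1$, the inequality $b_i(\bar n_i)<1$ forces
$I'=\emptyset$, and the rule accepts.

This attempt is made and completed once $U$ exceeds $\ell^{O(1)}T_*$, which
happens at some $U=\tO(T_*)$. All attempts up to that point take
$O(U\log^2U)$ rounds together.
\end{proof}

\subsection{Coverage without Counts}
In a large state space most rows are never visited, so we compare densities
instead of counts. Put $\Delta_t(i)=\hel^2(\widehat P_{t,i},P_i)$, with
$\Delta_t=0$ on the last layer. The next two lemmas concern Algorithm~2 and
are proved in Appendix~\ref{app:general}.

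\begin{lemma}[Estimation]\label{lem:mle}
With probability at least $1-\delta$, we have
$\sum_iZ_t(i)\Delta_t(i)\le\varepsilon_1$ for all $t\le T$.
\end{lemma}

\begin{lemma}[Coverage]\label{lem:cover}
On that event, for every policy $\pi$ and every $0\le k\le k_*$,
\[
 \mathbb P^\pi_P\big(\text{some row $i$ of the episode has }
 d_P^\pi(i)>\Lambda_kZ_{3H\ell k}(i)\big)\le\theta_k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first check the schedule \eqref{eq:due}. Successive episodes of one
trajectory are due at least $2H$ rounds apart, so they do not overlap. Episode
$u$ of iteration $t$ needs $\pi_{t-j}$ in round $\mathrm{due}(u)-j$. That
policy depends only on episodes from iterations up to $t-j-1$, all of which
are due by round $\mathrm{due}(u)-j-1$. There are at most $nHT$ episodes, so
the algorithm ends within $2H+T+2nH^2T/N$ rounds. This is the stated bound.

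Fix $\pi$, write $d=d_P^\pi$, and let $G=\{i:d(i)\le\Lambda_{k_*}Z_T(i)\}$. By
Lemma~\ref{lem:cover}, the rows with $d>\Lambda_kZ_T$ have $d$-mass at most
$H\theta_k$. Hence
\[
 \sum_{i\in G}\frac{d(i)^2}{Z_T(i)}
 \le H\Lambda_0+\sum_{k=1}^{k_*}\Lambda_kH\theta_{k-1}\le3k_*H\Lambda_0 .
\]
Couple episodes of $P$ and $\widehat P_T$ step by step. Using
$\TV\le\sqrt2\,\hel$, Cauchy--Schwarz and Lemma~\ref{lem:mle}, their total
variation distance is at most
\[
 \theta_{k_*}+\sum_{i\in G}d(i)\sqrt{2\Delta_T(i)}
 \le\epsilon/2+\sqrt{6k_*H\Lambda_0\varepsilon_1}\le\epsilon .\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:lower}
Three of our constructions use a hidden state $s_\dagger$, an idea related to
the hard instances of \citet{tdk}. Rewards are $0$ at $s_\dagger$ and $1$
elsewhere. One of the first two actions at $s_\dagger$, chosen uniformly, leads
to a designated root. The other actions stay at $s_\dagger$. Every other state
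has an action that avoids $s_\dagger$.

Then $g^*=1$ and $h^*=-\ind_{s_\dagger}$ solve the Bellman equation, so
$B_*\le1$. A policy with a wrong action at $s_\dagger$ has gain $0$ from that
state. A learner that never visits $s_\dagger$ can only guess this action.
Success with probability $15/16$ therefore requires a visit with probability at
least $7/8$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each term separately. Put $m=\lfloor S/3\rfloor$.

\emph{Statistical term.} Under our parameter conditions,
\citet[Theorem~D.1]{wang} gives a family with at most $S$ states, $A$ actions,
diameter at most $\bar B$ and at most two successors per row. On this family a
generative learner that is $\epsilon$-optimal with probability $1-\delta$ needs
a budget of at least $(m(A-1)-2)\bar B\ln(1/\delta)/(8192\epsilon^2)$ samples.
The family lies in our class, and $NT$ generative samples simulate $T$ rounds.

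\emph{Search term.} Take a rooted tree with $m$ leaves, fewer than $2m$
vertices, at most $A-1$ children per vertex and height at most $\bar D/8$. All
trajectories start at the root. At each vertex the last action returns to the
root, and the others move to the children or stay. One of the $m(A-1)$ staying
rows at the leaves, chosen uniformly, is changed to move to $s_\dagger$ with
probability $2/\bar D$. The diameter is at most
$1+\bar D/8+\bar D/2\le\bar D$.

Until $s_\dagger$ is entered, the run can be coupled with a run on the
unchanged tree. That run uses the chosen row at most $NT/(m(A-1))$ times on
average. So $7/8\le2NT/(\bar Dm(A-1))$.

\emph{Travel term.} Put $k=\min\{S-1,\lfloor\bar D/2\rfloor\}$. Take a path
$0,1,\dots,k$ with root $0$ and $s_\dagger=k$, and start all trajectories at
the root. At states below $k$ the last action returns to the root. The others
advance with probability $p=2k/\bar D$ and otherwise stay. The diameter is at
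most $1+\bar D/2$.

Suppose $T\le\bar D/(4e)$. If $k=\lfloor\bar D/2\rfloor$, then $T<k$ and no
visit is possible. Otherwise $k=S-1$, and a visit has probability at most
$N\binom Tkp^k\le N(2eT/\bar D)^k\le1/2$. In both cases $T$ rounds are too few.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstruct}]
(a) Put $k=\lceil\log_2(2N^2)\rceil$. Use states $(u,\mathrm{on})$ and
$(u,\mathrm{off})$ for $u$ modulo $Nk$, divided into $N$ blocks of $k$
positions. Each position has an independent uniform secret action. Every step
increases $u$ by one. A trajectory is on after a step exactly when it was on
and played the secret action. There is one exception, at the last step of a
block: a trajectory that would be on moves to the root, and any other enters
the next block in the on state.

The root is the top of a balanced binary tree whose leaves are these $2Nk$
states and $s_\dagger$. Thus $S=4Nk+1$ and $D\le2k+2\lceil\log_2S\rceil$.

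Start all trajectories at $(0,\mathrm{on})$. Until one reaches the root, all
occupy the same position. During the first $Nk$ rounds its secret action is
independent of the past. A given trajectory therefore passes a given block
with probability at most $2^{-k}$ before any other has reached the root. So the
root is reached in these rounds with probability at most $N^22^{-k}\le1/2$, and
$s_\dagger$ can be reached only through the root.

(b) There are two actions. The state records the first $k$ actions and keeps
this string for $k$ further steps. The next transition leads to a state showing
the length of the longest common prefix of the string and a secret
$w\in\{0,1\}^k$. One trajectory finds $w$ in $k$ episodes. Distinct secrets
give episode laws at total variation distance one under some policy, so the
learner must identify $w$.

Let $w$ be uniform, put $c=\lceil\log_2(4Nk)\rceil$, and cut time into windows
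of $k$ rounds. A window delivers at most $N$ answers, all for strings completed
before it. If all answers in the first $j$ windows are below $jc$, they depend
only on the first $jc$ bits of $w$. The next window then has an answer of at
least $(j+1)c$ with probability at most $N2^{-c}\le1/(4k)$. Hence, with
probability at least $3/4$, the first $\lfloor(k-1)/c\rfloor$ windows reveal
nothing about the last bit. A learner that stops by then errs with probability
at least $3/8$.
\end{proof}

\section{Discussion and Conclusion}
In the range of Corollary~\ref{cor:match}, giving up a generative model costs
an additive $SAD$ interactions and a latency of $D$ rounds, up to logarithms.
Everything else divides evenly among the trajectories. With function
approximation, coverability suffices to bring the latency down to nearly one
episode, while sample-efficient learnability alone does not.

Three matters are left unresolved here. For dense kernels, coarse accuracy and
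few trajectories, our startup $DJ/N$ can exceed the lower bound by a factor of
up to $S$. The power of $H$ in Theorem~\ref{thm:general} is probably far from
the best possible. Finally, we prove no bounds on computation, and Algorithm~2
as written works with vectors indexed by all states. An implementation through
regression oracles would be a useful next step.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{aky}
A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with
a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Amortila et~al.(2024)]{amortila}
P.~Amortila, D.~J. Foster, and A.~Krishnamurthy. Scalable online exploration
via coverability. \emph{ICML}, 2024.
\bibitem[Barnea et~al.(2026)]{barnea}
I.~Barnea, O.~Levy, and Y.~Mansour. The horizon threshold in cooperative
multi-agent reward-free exploration. arXiv:2602.01453, 2026.
\bibitem[Cosson and Massouli\'e(2026)]{cosson}
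R.~Cosson and L.~Massouli\'e. Polylogarithmic collective tree exploration.
arXiv:2609.26789, 2026.
\bibitem[Dayan and Hinton(1997)]{dayan}
P.~Dayan and G.~E. Hinton. Using expectation-maximization for reinforcement
learning. \emph{Neural Computation}, 9(2):271--278, 1997.
\bibitem[Dereniowski et~al.(2015)]{dere}
D.~Dereniowski, Y.~Disser, A.~Kosowski, D.~Paj\k{a}k, and P.~Uzna\'nski. Fast
collaborative graph exploration. \emph{Information and Computation},
243:37--49, 2015.
\bibitem[Dimakopoulou and Van~Roy(2018)]{seed}
M.~Dimakopoulou and B.~Van~Roy. Coordinated exploration in concurrent
reinforcement learning. \emph{ICML}, 2018.
\bibitem[Foster et~al.(2021)]{foster}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity
of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Guo and Brunskill(2015)]{guo}
Z.~Guo and E.~Brunskill. Concurrent PAC RL. \emph{AAAI}, 2015.
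\bibitem[Huang et~al.(2022)]{huang}
J.~Huang, J.~Chen, L.~Zhao, T.~Qin, N.~Jiang, and T.-Y. Liu. Towards
deployment-efficient reinforcement learning: Lower bound and optimality.
\emph{ICLR}, 2022.
\bibitem[Jayram(2009)]{jayram}
T.~S. Jayram. Hellinger strikes back: A note on the multi-party information
complexity of AND. \emph{APPROX--RANDOM}, 2009.
\bibitem[Lim and Yoo(2026)]{lim}
J.~Lim and Y.~Yoo. Accelerating safe reinforcement learning with massive
parallelism. arXiv:2611.08273, 2026.
\bibitem[Tarbouriech et~al.(2021)]{gosprl}
J.~Tarbouriech, M.~Pirotta, M.~Valko, and A.~Lazaric. A provably efficient
sample collection strategy for reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Tuynman et~al.(2024)]{tdk}
A.~Tuynman, R.~Degenne, and E.~Kaufmann. Finding good policies in
average-reward Markov decision processes without prior knowledge.
\emph{NeurIPS}, 2024.
\bibitem[Wang(2026)]{wang}
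T.~Wang. Average-reward policy identification from a single continuing
trajectory. arXiv:2610.20486, 2026.
\bibitem[Xie et~al.(2023)]{xie}
T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage
in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zhang et~al.(2022)]{batch}
Z.~Zhang, Y.~Jiang, Y.~Zhou, and X.~Ji. Near-optimal regret bounds for
multi-batch reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Zhang et~al.(2024)]{zcld}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of
online reinforcement learning. \emph{COLT}, 2024.
\bibitem[Zurek and Chen(2025)]{zc}
M.~Zurek and Y.~Chen. Span-agnostic optimal sample complexity and oracle
inequalities for average-reward RL. \emph{COLT}, 2025.
\bibitem[Zurek and Chen(2026)]{zc26}
M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample
complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
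\end{thebibliography}

\appendix
\section{Additional Preliminaries}
Recall that $\hel$ is a metric, that
$2\hel^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$, and that $2\hel^2\le\KL$.
We need a truncated form of Hellinger subadditivity \citep{jayram,foster}, and
include a proof.

\begin{lemma}\label{lem:chain}
Let $\mathbb P,\mathbb P'$ be laws of a finite sequence $X_1,X_2,\dots$, with
conditional laws $p_t,p'_t$ given the past. Put $e_t=\hel^2(p_t,p_t')$ and
$\Gamma=\sum_te_t$. Then
$\hel^2(\mathbb P,\mathbb P')\le24\,\E_{\mathbb P}\min\{1,\Gamma\}$.
\end{lemma}
\begin{proof}
Let $\tau\ge0$ be the last index with $e_1+\dots+e_\tau\le1/2$. The event
$\{\tau\ge t\}$ is determined before step $t$. Put
\[
 Y=\prod_{t\le\tau}\sqrt{p'_t(X_t)/p_t(X_t)},\qquad
 G=\prod_{t\le\tau}(1-e_t)\ge\tfrac12,\qquad F=\{\Gamma\le\tfrac12\}.
\]
Conditioning step by step under $\mathbb P$ gives $\E[Y/G]=1$ and
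$\E Y^2\le1$. On $F$ the products run over all steps. So, with
$v=1/G-\ind_F$,
\[
 \hel^2(\mathbb P,\mathbb P')\le\alpha:=1-\E[Y\ind_F]=\E[Yv].
\]
We have $\E(Y-1)^2\le2-2\E Y\le2\alpha$ and $Yv\le v+v^2+(Y-1)^2/4$. Therefore
$\alpha\le2\E(v+v^2)$. On $F$ we have $0\le v\le2\Gamma\le1$, and off $F$ we
have $0\le v\le2$. In both cases $v+v^2\le12\min\{1,\Gamma\}$.
\end{proof}

\section{Proofs for the Continuing Model}\label{app:continuing}
As before, $X=2KNU/(\epsilon\delta)\ge16$ and $e^{-\ell}\le X^{-40}$. From any
stopping time on, we may regard the successors of each row as read in order
from an independent i.i.d.\ sequence. This does not change the law of the
interaction, and it defines the first $n$ successors even if they are never
observed.

\subsection{Proof of Lemma~\ref{lem:explore}}
\paragraph{Confidence sets.}
An empirical law $p$ of $n$ samples occurs with probability at most
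$e^{-n\KL(p\|P_i)}$. At most $(Sn)^k$ such laws have support size $k$. Summing
over rows, $n\le NU$ and $k\ge1$, we get $P_i\in\mathcal P(i)$ for all $i$
throughout the call, except with probability
\[
 KNU\sum_{k\ge1}(SNUe^{-\ell})^k\le X^2e^{-\ell}.
\]
We call this property \emph{containment}.

\paragraph{Parts (ii) and (iii).}
Assume containment and write $b_i$ for $b_i(\bar n_i)$. If $V\le1/2$ on real
states, then
\[
 V(s_i)\ge\gamma\big(b_i+(1-b_i)P_iV\big)\ge\gamma(P_iV+b_i/2).
\]
The first inequality gives $b_i\le1/(2\gamma)<1$. Averaging the whole display
over $x\in\Omega$ gives $x\cdot b\le(1-\gamma)/\gamma\le2/H$. This proves (ii).

We also have $V(s_i)\ge\gamma P_iV$ for all $i$. Follow a fastest policy from
$s$ to $s'$, with hitting time $\tau$. Then
$V(s)\ge\E[\gamma^\tau]V(s')\ge(1-D/H)V(s')$. If $H\ge2D$, then on halting
$\max_sV(s)\le2\nu_0V<1/2$. This proves (iii).

\paragraph{Transcripts.}
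For part (i), condition on the history at the start of a phase. Its
\emph{transcript} $\sigma$ is the set of entries $(i,n,t,\widehat P_{i,n})$,
one for each checkpoint $n$ that a row $i$ reaches in a round $t$ of the phase.
The transcript determines the sets $\cQ(i)$ and all of $Q_t,\pi_t,z_t,m_t$.
Call a possible transcript \emph{valid} if the phase completes its $T$ rounds
with containment.

Let $L(\sigma)$ be the sum of $k_{i,n}\ell$ over the entries. At most
$KNU^2(SNU)^k$ possible entries have support size $k$, so
\begin{equation}\label{eq:kraft}
 \sum_\sigma e^{-L(\sigma)}\le\prod_{\text{possible entries}}(1+e^{-k\ell})
 \le\exp(X^3e^{-\ell})\le e^{1/1536}.
\end{equation}

\paragraph{The imaginary stream reaches $\star$.}
Fix a valid transcript. In round $T$ we have $\nu_0V\ge1/4$. So some policy,
with some kernel from the sets of that round, reaches $\star$ from $\nu_0$ with
probability at least $1/4$. The sets shrink over time, so this kernel is
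allowed in every round of the phase. Let $x(i)$ be the expected number of uses
of the real row $i$, conditionally on reaching $\star$. The path has at most
$H$ real steps in expectation, so $|x|\le4H$.

Apply \eqref{eq:steer} in round $t$, with $z'=z_t+\phi$ on real rows and
$z'(\star)=z_t(\star)$. Jensen's inequality, conditionally on reaching $\star$,
gives
\begin{equation}\label{eq:round}
 \ln z_t(\star)+\sum_ix(i)\ln\frac{z_t(i)+\phi}{m_{t-1}(i)}\ge-\ln4 .
\end{equation}

Call the mass introduced through $\phi$ \emph{artificial}. It totals at most
$(S+1+K)\phi\le1/32$ per round. On real rows,
$|m_t|\le|z_t+\phi\ind|\le2+\gamma|m_{t-1}|$, so these masses are at most $2H$
by induction. Moreover $m_t(i)\ge\phi$, and $m_t(i)=z_t(i)+\phi$ except in the
at most $\ell-1$ rounds when $i$ is refreshed. Telescoping gives
\[
 \sum_{t=1}^T\ln\frac{z_t(i)+\phi}{m_{t-1}(i)}\le\ell\ln(2H/\phi)\le\ell^2 .
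\]
Average \eqref{eq:round} over $t$ and use the inequality of arithmetic and
geometric means. Since $4H\ell^2/T=1/4$, we get
$T^{-1}\sum_tz_t(\star)\ge e^{-1/4}/4$.

For trajectory $j$, define an \emph{imaginary run}. It starts at that
trajectory's state in a uniform round. In round $t$ it chooses a row by
$\pi_t$. It stops if $t=T$ or if $\sigma$ refreshes that row in round $t$.
Otherwise it moves by $Q_{t+1}$. Let $v_j$ be the probability that it reaches
$\star$.

With $Q_t$ and $\pi_t$ fixed, the recursion for $z_t$ is linear in the mass
introduced. The part of $T^{-1}\sum_tz_t(\star)$ that comes from $\nu_0$ is
exactly $N^{-1}\sum_jv_j$. Each unit of artificial mass is counted at $\star$
at most once. Therefore
\begin{equation}\label{eq:reach}
 \frac1N\sum_jv_j\ge\frac{e^{-1/4}}4-\frac1{32}\ge\frac18 .
\end{equation}

\paragraph{Real trajectories use uncertain rows.}
With the values at the start of round $t$, put
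\[
 \rho_t(i)=b_i(\bar n_i)+2k_{i,\bar n_i}\ell/\bar n_i,
\]
and put $\rho_t(i)=1$ if $\bar n_i=0$. By containment and the triangle
inequality, every $p\in\mathcal P(i)$ has
$\hel^2(p,P_i)\le2k_{i,\bar n_i}\ell/\bar n_i$ when $\bar n_i\ge1$. Regard
missing mass as retirement. Since $\sqrt{1-u}\ge1-u$, every member of $\cQ(i)$
is then within squared Hellinger distance $\rho_t(i)$ of $\gamma P_i$.

Give each trajectory private random variables that determine its start,
actions, transitions and retirement. Keeping $\sigma$ fixed, use them to run
all trajectories under $P$ with the policies prescribed by $\sigma$. These runs
are independent. Let $\Gamma_j^\sigma$ be the sum of $\rho_t(i)$ over the steps
of run $j$ that use a row $i$ in a round $t$ in which $\sigma$ does not refresh
$i$.

Stop run $j$ by the same rule as the imaginary run. It never reaches $\star$,
so the two laws have squared Hellinger distance at least
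$1-\sqrt{1-v_j}\ge v_j/2$. Lemma~\ref{lem:chain} gives
$\E\min\{1,\Gamma_j^\sigma\}\ge v_j/48$. Since
$e^{-u}\le1-\min\{1,u\}/2$ for $u\ge0$, independence and \eqref{eq:reach} give
\begin{equation}\label{eq:mgf}
 \E\exp\Big(-\sum_j\Gamma_j^\sigma\Big)
 \le\exp\Big(-\sum_jv_j/96\Big)\le e^{-N/768}.
\end{equation}

\paragraph{Counting phases.}
Run the actual phase with the same private variables. Let $L$ be the value of
$L(\cdot)$ at its transcript, and $\Gamma$ the sum of $\rho_t(i)$ over all its
steps at rows not refreshed in that round. When its transcript is $\sigma$, its
trajectories coincide with the runs above, so $\Gamma=\sum_j\Gamma_j^\sigma$.
Summing \eqref{eq:mgf} with the weights in \eqref{eq:kraft} gives
\begin{equation}\label{eq:phase}
 \E\big[\ind\{\text{valid}\}\,e^{-\Gamma-L}\mid\text{past}\big]
 \le e^{-N/1536}.
\end{equation}

Each row has at most $\ell$ checkpoints, and $k_{i,n}\le d_i$. So the values of
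$L$ total at most $J\ell^2$ over the call. Any visit to an unvisited row
refreshes it. While $\bar n_i=n\ge1$, row $i$ has fewer than $n$ visits in
rounds that do not refresh it. So the values of $\Gamma$ total at most
$W+2J\ell^2$.

Iterating \eqref{eq:phase}, the first $p$ phases are all valid with probability
at most $\exp(W+3J\ell^2-pN/1536)$. This is at most $e^{-\ell}$ for
$p=\lceil1536(W+3J\ell^2+\ell)/N\rceil$. Together with containment, it shows
that the call lasts at most $pT$ rounds. The total failure probability is at
most $(X^2+1)e^{-\ell}\le e^{-\ell/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}
Fix $I\ne\emptyset$. The reward $\ind_I$ has optimal gain $g=\varphi(I)>0$ and
a Bellman bias $h$ with $\ind_I(i)+P_ih\le g+h(s_i)$ for all $i$. Summing along
a fastest route from $s$ to $s'$ gives $h(s')-h(s)\le gD$, so we may take
$h\in[0,gD]^S$. The function $u=1+h/(gD)$ lies in $[1,2]$ and satisfies
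\[
 P_iu\le u(s_i)+\frac1D-\frac{\ind_I(i)}{gD}
 \le u(s_i)\exp\Big(\frac1D-\frac{\ind_I(i)}{2gD}\Big).
\]
Let $s_t^j$ and $c_t$ be the states and counts after $t$ rounds of the pilot.
Transitions within a round are independent, so
\[
 \exp\Big(\frac{c_t(I)}{2gD}-\frac{|c_t|}D\Big)\prod_{j=1}^Nu(s_t^j)
\]
is a supermartingale with initial value at most $2^N$. By Ville's inequality it
stays below $2^{N+K}e^\ell$, except with probability $2^{-K}e^{-\ell}$. Take
logarithms, use $u\ge1$, and take a union bound over $I$. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}
\paragraph{Concentration.}
Condition on the pilot, which fixes the quotas. Let $h\in[0,R]^S$ be
independent of the samples of row $i$, and let $\Var_i(h)$ be its variance
under $P_i$. Since $\zeta R\le1$ and $e^v\le1+v+v^2$ for $|v|\le1$, a Chernoff
bound gives
\begin{equation}\label{eq:bern}
 |(\widehat P_i-P_i)h|\le\zeta\Var_i(h)+\beta_i,
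\end{equation}
except with probability $2e^{-\ell}$.

Fix $g$, a state $s$ and a grid value $u$. Let $h^{s,u}$ be the greatest grid
vector, if there is one, that has value $u$ at $s$ and satisfies \eqref{eq:low}
at all other states. It does not depend on the samples at $s$. Suppose $h$ is
the greatest solution of \eqref{eq:low} and $u=h(s)$. Then $h^{s,u}\ge h$, so
by monotonicity $h^{s,u}$ satisfies \eqref{eq:low} at $s$ too. Hence
$h^{s,u}=h$. The same argument applies to the least solution of \eqref{eq:up}.

There are at most $2/\xi$ values of $g$ and $2R/\xi$ values of $u$. A union
bound gives \eqref{eq:bern} at all rows for all these extreme solutions, and
for the two fixed vectors $h_\pm$ below. It fails with probability at most
$2K(8R/\xi^2+2)e^{-\ell}\le e^{-\ell/2}$.

\paragraph{Soundness.}
Suppose the rule accepts at $g$. On the rows of the returned policy, the
greatest solution of \eqref{eq:low} satisfies the first inequality below. On
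all rows, the least solution of \eqref{eq:up} satisfies the second:
\begin{align*}
 h(s_i)-P_ih&\le r_i-g+2\beta_i+\zeta\Var_i(h),\\
 P_ih-h(s_i)&\le g+7\xi-r_i+2\beta_i+\zeta\Var_i(h).
\end{align*}
In either case take $x\in\Omega$ supported on the rows concerned, and put
$\mathcal V=\sum_ix_i\Var_i(h)$. Stationarity gives
$\sum_ix_i(h(s_i)-P_ih)=0$ and
\[
 \mathcal V=\sum_ix_i\big(h(s_i)^2-(P_ih)^2\big)
 \le2R\sum_ix_i(h(s_i)-P_ih)_+=2R\sum_ix_i(P_ih-h(s_i))_+ .
\]
So in both cases $\mathcal V\le2R(1+9\xi+\zeta\mathcal V)$. As
$\zeta R=\xi\le1/32$, this gives $\mathcal V\le3R$.

Averaging the two inequalities now gives $x\cdot r\ge g-5\xi$ for flows of the
returned policy, and $x\cdot r\le g+12\xi$ for all flows. The gap is at most
$17\xi\le\epsilon$.

\paragraph{Acceptance.}
Let $R\ge2B_*$ and normalize $h^*$ to lie in $[0,R/2]^S$. Put
$\psi_\pm(v)=v\pm2\zeta v^2$ and $h_\pm=\psi_\pm(h^*)\in[0,R]^S$. On $[0,R/2]$
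the slopes of $\psi_\pm$ lie in $[1-2\xi,1+2\xi]$. Hence
$\Var_i(h_\pm)\le2\Var_i(h^*)$, while
$P_ih_\pm=\psi_\pm(P_ih^*)\pm2\zeta\Var_i(h^*)$. By \eqref{eq:bern},
\[
 \widehat P_ih_++\beta_i\ge\psi_+(P_ih^*),\qquad
 \widehat P_ih_--\beta_i\le\psi_-(P_ih^*).
\]
We have $|g^*-r_i|\le1$ and $P_ih^*-h^*(s_i)\le g^*-r_i$, with equality at
optimal actions. The slope bounds therefore give
\begin{align*}
 r_i+\beta_i+\widehat P_ih_+&\ge h_+(s_i)+g^*-2\xi
 &&\text{at optimal actions},\\
 r_i-\beta_i+\widehat P_ih_-&\le h_-(s_i)+g^*+2\xi&&\text{at all rows}.
\end{align*}
Rounding $h_\pm$ down to the grid replaces $2\xi$ by $3\xi$. Both systems are
thus solvable at the multiple $g$ of $\xi$ in $(g^*-4\xi,g^*-3\xi]$. \qed

\section{Proofs for General Model Classes}\label{app:general}
In Algorithm~2, again call the mass introduced through $\phi$ artificial. Mass
advances one layer per iteration, so it lasts at most $H$ iterations. By
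induction on $t$, at most $\phi+2H\phi\le\varepsilon_0$ artificial mass enters
per iteration, the artificial part of $z_t$ has mass at most $H\varepsilon_0$,
and $|z_t|\le2H$. It follows that
\begin{equation}\label{eq:masses}
 |m_t|\le3H,\qquad \phi Z_t/T\le m_t\le2Z_t,\qquad m_{t+1}\ge e^{-\ell}m_t ,
\end{equation}
where the last inequality uses \eqref{eq:ell}.

\subsection{Proof of Lemma~\ref{lem:mle}}
For a row $i$ in layer $h\le t$, let $z_t^\circ(i)$ be its probability under
$P$ when steps $1,\dots,h$ use $\pi_{t-h+1},\dots,\pi_t$. Put $z_t^\circ(i)=0$
for $h>t$. The algorithm ignores all unrecorded steps. So, given the records of
earlier iterations, the records of iteration $t$ are independent, and those in
layer $h$ have row distribution $z_t^\circ$ on that layer.

For $P'\in\cM$, let $\mathcal L_t(P')$ be the likelihood ratio of $P'$ to $P$
on the transitions recorded through iteration $t$. Then
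\[
 \sqrt{\mathcal L_t(P')}\,\exp\Big(n\sum_{\tau\le t}\sum_i
 z^\circ_\tau(i)\,\hel^2(P_i',P_i)\Big)
\]
is a supermartingale starting at one. By Ville's inequality, with probability
at least $1-\delta$ all these processes stay below $|\cM|/\delta$. Since
$\mathcal L_t(\widehat P_t)\ge1$, on this event
\begin{equation}\label{eq:mle}
 \sum_{\tau\le t}z^\circ_\tau\cdot\Delta_t\le\varepsilon_0
 \qquad\text{for all }t .
\end{equation}

Now fix $t$ and the realized policies and estimates. For each $t_0\le t$,
consider a path that starts at $s_1$ in iteration $t_0$, acts by $\pi_\tau$ in
iteration $\tau$, and is cut off after its action in iteration $t$. Let
$\mathbb P_{t_0}$ be its law when it moves by $P$. Let $\mathbb P'_{t_0}$ be
its law when it moves by $\widehat P_\tau$ after its action in iteration
$\tau$. Summed over $t_0$, the row distributions in iteration $\tau$ give
$z_\tau^\circ$ in the first case, and the nonartificial part of $z_\tau$ in the
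second. By Lemma~\ref{lem:chain} and \eqref{eq:mle},
\[
 \sum_{t_0\le t}\hel^2(\mathbb P_{t_0},\mathbb P'_{t_0})
 \le24\sum_{\tau\le t}z_\tau^\circ\cdot\Delta_\tau\le24T\varepsilon_0 .
\]
Let $Y\in[0,H]$ be the sum of $\Delta_t$ along the path. The inequality
$p'\le2p+2(\sqrt{p'}-\sqrt p)^2$ gives
$\E_{\mathbb P'}Y\le2\E_{\mathbb P}Y+4H\hel^2(\mathbb P,\mathbb P')$. Sum over
$t_0$ and add the artificial mass:
\[
 Z_t\cdot\Delta_t\le2\varepsilon_0+96HT\varepsilon_0+HT\varepsilon_0
 \le\varepsilon_1 . \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:cover}}
Fix an outcome of the algorithm in the event of Lemma~\ref{lem:mle}, and a
policy $\pi$. Write $d=d_P^\pi$. All probabilities below refer to a new episode
$i_1,\dots,i_H$ with law $\mathbb P_P^\pi$.

We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$ put
$\theta=\theta_k$, $\Lambda=\Lambda_k$, $t_0=3H\ell(k-1)$, $t_1=3H\ell k$, and
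\[
 G_t=\{i:d(i)\le\Lambda Z_t(i)\}.
\]
These sets grow with $t$. By the induction hypothesis, for $t\ge t_0$ the
episode leaves $G_t$ with probability at most $2\theta$. Hence
\begin{equation}\label{eq:outside}
 d(G_t^c)\le2H\theta\qquad(t\ge t_0).
\end{equation}

Let $E$ be the event that the episode leaves $G_{t_1}$, and suppose
$\Pr(E)>\theta$. Let $\kappa_t$ be the first step outside $G_t$, and $\iota_t$
the row at that step. On $E$ they are defined for all $t\le t_1$, and
$\kappa_t$ is nondecreasing. For $t_0\le t<t_1$ put
\[
 a_t=\sum_{j<\kappa_t}\ln\frac{m_{t+1}(i_j)}{m_t(i_j)},\qquad
 \chi_t=\ind\{\iota_t\in G_{t+1}\}.
\]
The first quantity measures growth of the stream along the covered part of the
episode. The second records an advance of the boundary. We bound the sum of
$a_t+\ell\chi_t$ from both sides.

\paragraph{The total is small.}
Whenever $\chi_t=1$ we have $\kappa_{t+1}>\kappa_t$, so $\sum_t\chi_t\le H$.
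For a fixed step $j$, the times $t$ with $j<\kappa_t$ form a final segment of
$[t_0,t_1)$. If it is nonempty, then at its first time $i_j\in G_t$, so
$m_t(i_j)\ge\phi d(i_j)/(\Lambda T)$. The contribution of step $j$ to
$\sum_ta_t$ therefore telescopes to at most
\[
 \ln\Big(1+\frac{\Lambda T\,m_{t_1}(i_j)}{\phi\,d(i_j)}\Big).
\]
We have $\E[m_{t_1}(i_j)/d(i_j)\mid E]\le3H/\theta$. By Jensen's inequality and
\eqref{eq:ell}, the contribution has conditional mean at most $\ell$. Thus
\begin{equation}\label{eq:total}
 \sum_{t=t_0}^{t_1-1}\E[a_t+\ell\chi_t\mid E]\le2H\ell .
\end{equation}

\paragraph{Each term is large.}
Fix $t\in[t_0,t_1)$. Cut the episode after its first row outside $G_t$, if it
has one. The cut episode uses transitions only from rows in $G_t$. By
Lemmas~\ref{lem:chain} and~\ref{lem:mle}, its laws $p$ and $\widehat p$ under
$P$ and $\widehat P_t$ satisfy
\[
 \hel^2(p,\widehat p)\le24\sum_{i\in G_t}d(i)\Delta_t(i)
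 \le24\Lambda\varepsilon_1 .
\]
Let $F_t$ be the event that $\widehat p\ge p/4$ at the cut episode. Off $F_t$
we have $(\sqrt p-\sqrt{\widehat p})^2\ge p/4$. Using $\epsilon\le4\theta$,
\begin{equation}\label{eq:rare}
 \Pr(F_t^c)\le192\Lambda\varepsilon_1\le\frac{\theta}{2H\ell}.
\end{equation}
In particular $E_t=E\cap F_t$ satisfies $\Pr(E_t)\ge\Pr(E)/2\ge\theta/2$.

Put $\eta(i)=\Pr(E_t,\ \iota_t=i)$. By the definitions of $F_t$ and $\omega_t$,
\[
 \eta(i)\le4d^\pi_{\widehat P_t}(i)\le8HC\,\omega_t(i).
\]
Apply \eqref{eq:steer} to iteration $t+1$, with policy $\pi$, kernel
$\widehat P_t$ and $z'=m_{t+1}$. Keep only the term at step $\kappa_t$, which
is a function of the cut episode. Changing its law from $\widehat p$ to $p$ on
$F_t$ costs a factor of four. Hence
\begin{equation}\label{eq:first}
 \E\Big[\ind_{E_t}\,e^{-a_t}\frac{\eta(\iota_t)}{m_{t+1}(\iota_t)}\Big]
 \le32HC .
\end{equation}

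Outside $G_{t+1}$ we have $m_{t+1}\le2Z_{t+1}\le2d/\Lambda$. The definition of
$\eta$, together with \eqref{eq:outside}, \eqref{eq:masses} and \eqref{eq:ell},
gives
\begin{equation}\label{eq:second}
 \E\Big[\ind_{E_t}\,e^{-\ell\chi_t}
 \frac{m_{t+1}(\iota_t)}{\eta(\iota_t)}\Big]
 \le m_{t+1}(G_{t+1}^c)+e^{-\ell}|m_{t+1}|\le\frac{5H\theta}{\Lambda}.
\end{equation}

Apply Jensen's inequality to \eqref{eq:first} and \eqref{eq:second},
conditionally on $E_t$, and add the results. The ratios cancel, leaving
\[
 -\E[a_t+\ell\chi_t\mid E_t]
 \le\ln\frac{32HC\cdot5H\theta/\Lambda}{(\theta/2)^2}
 =\ln\frac{640}{2^{16}}<-4 .
\]
On the rest of $E$ we have $a_t\ge-H\ell$ by \eqref{eq:masses}. With
\eqref{eq:rare}, this gives
\[
 \E[a_t+\ell\chi_t\mid E]\ge4\cdot\tfrac12-\tfrac12>1 .
\]
There are $3H\ell$ values of $t$, which contradicts \eqref{eq:total}. Hence
$\Pr(E)\le\theta$, and the induction is complete. \qed

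\end{document}
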